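# Robust Stochastic Lot-Sizing without Rectangularity: Exact Conditions for (s, S) Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Klabjan, Simchi-Levi and Song proved that a state-dependent $(s,S)$ policy is optimal in a finite-horizon minimax lot-sizing model built from histograms. Their theorem represents each bin by one point and requires a rectangular ambiguity set. We allow any continuous monotone criterion of the expected costs given the sequence of bins, and determine when an $(s,S)$ rule is optimal in the first period for all admissible cost data. If demand has a known bounded atomless distribution inside each bin, this holds exactly when the criterion is quasi-convex. In particular, it holds for every ambiguity set. In later periods there are then optimal reorder points that, given the initial inventory, depend only on past bins. The order-up-to levels depend on past bins and on a finite label read from the first demand. If each bin is a point, the first-period property holds exactly when each nontrivial sublevel set of the criterion comes from a nested convex risk measure. For an ambiguity set, this means that its closed convex hull is rectangular. The necessity statements use path-dependent terminal costs. We apply both results to the chi-square model in which one unknown distribution generates all demands.

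## 1. Introduction

A manager who tests distributions against a demand histogram often believes that a single unknown distribution will generate future demand. Robust dynamic programming protects her against something different: an adversary who chooses a new distribution after every history. Sets of laws built in this way are called *rectangular*. Rectangularity yields a Bellman equation, along which $K$-convexity can be propagated.

This is how Klabjan, Simchi-Levi and Song (2013, Theorem 3.1), henceforth KSS, prove that a state-dependent $(s,S)$ policy is optimal in their histogram model. Their theorem does not cover the single unknown distribution, or any other constraint that links the adversary's choices across histories. We determine how far the theorem extends. The answer depends on how demand is distributed inside a bin.

Our first contribution concerns bins with known atomless distributions, such as the uniform ones of a histogram density. Here rectangularity can be dropped altogether (Theorem 3.1). For every ambiguity set, and more generally for every quasi-convex criterion, an $(s,S)$ rule is optimal in the first period. No other criterion has this property for all cost data. From the second period on, an $(s,S)$ policy with finitely many levels is optimal even without quasi-convexity. These later levels may depend on the initial inventory. In the chi-square model with one unknown distribution and zero terminal cost, the reorder points depend on past demand only through its histogram (Theorem 4.1).

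Our second contribution concerns bins represented by points, as in KSS. Theorem 3.2 identifies all criteria for which a first-period $(s,S)$ rule is optimal for all cost data, and it contains the theorem of KSS as a special case. An ambiguity set qualifies if and only if its closed convex hull is rectangular. Among expected disutilities of total cost, only the linear and convex exponential ones qualify, provided the first two periods each have at least two bins. The counterexamples use a path-dependent terminal cost. For ambiguity sets it can be replaced by additional periods.

Section 2 states the model and Section 3 proves the two characterizations. Section 4 treats the chi-square model and families of densities. Section 5 gives a two-period example, and Section 6 concludes. The general counterexample is constructed in Appendix A.

### 1.1 Literature Review

Scarf (1960) introduced $K$-convexity and proved $(s,S)$ optimality for known distributions. Minimax versions are due to Notzon (1970), Ahmed et al. (2007) and KSS. Chen et al. (2007) treat exponential utility, and Chen and Sun (2012) treat ambiguity and risk aversion over an infinite horizon. These $(s,S)$ results all rest on a recursive criterion. Lemma 3.2 below is their argument written for nested convex risk measures (Ruszczyński and Shapiro 2006), and we do not claim it as new. Chen et al. (2015) solve a target-based criterion through a family of recursive problems, an idea that reappears in our use of sublevel sets.

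Less is known without rectangularity, a notion developed by Epstein and Schneider (2003) and Iyengar (2005). Xin and Goldberg (2021) study a non-rectangular moment model without fixed costs, and show that it may have no optimal base-stock policy with history-independent levels.

For general Markov decision processes, Grand-Clément et al. (2024) show that rectangularity is necessary for dynamic programming to work for all rewards. The preprint arXiv:2612.31397 shows that it is necessary for uniformly optimal stationary policies. Our converse starts from a different hypothesis: it assumes only a threshold form for the first decision of an inventory problem. Corollary 3.2 parallels the result of Kupper and Schachermayer (2009) that singles out entropic risk measures.

The proof for atomless bins draws on statistical decision theory. Bayes rules were applied to inventory with unknown demand by Dvoretzky et al. (1952). Approximating efficient points through strictly positive weights goes back to Arrow et al. (1953). Removing randomization by means of an atomless observation is due to Dvoretzky et al. (1951), and Feinberg and Piunovskiy (2002) developed it for multi-criteria control. We use these tools to obtain reorder points common to all the policies being mixed, and one first-period rule for all initial inventories. To our knowledge, neither characterization has appeared before.

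## 2. Formulation with a General Criterion

There are $T$ periods. Period $t$ has $M_t$ disjoint bins in a bounded interval $[0,\bar d]$, and bin $i$ carries a known probability measure $\mu_{t,i}$. Let $\Omega=\prod_t\{1,\dots,M_t\}$ be the set of bin paths. Given $\omega\in\Omega$, the demands are independent with $d_t\sim\mu_{t,\omega_t}$. The law of $\omega$ is not specified, so demands may be correlated. We consider two models.

- In the *point model*, every $\mu_{t,i}$ is a point mass. This is the setting of the optimality equation of KSS.
- In the *atomless model*, no $\mu_{t,i}$ has an atom.

A *node* of period $t$ is a sequence $v=(\omega_1,\dots,\omega_{t-1})$. Its children are written $vi$, and $\Omega_v$ is the set of paths through it.

In period $t$ the manager raises the net inventory from $x_t$ to $y_t=x_t+q_t$. Shortages are backlogged, so $x_{t+1}=y_t-d_t$. Recall that $f$ is $K$-convex if

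$$f((1-\lambda)x'+\lambda x'')\le(1-\lambda)f(x')+\lambda\,(f(x'')+K)\qquad(x'\le x'',\ 0\le\lambda\le1).$$

The *cost data* consist of:

- unit prices $c_t\ge0$ and fixed costs $K_1\ge\dots\ge K_T\ge0$;
- holding and backorder costs $L_t(z)=h_tz^++b_tz^-$ with $h_t,b_t\ge0$;
- a terminal cost $V_{T+1}(x,\omega)$ that is Lipschitz and $K_T$-convex in $x$, and nondecreasing on some half-line $[B,\infty)$ with $B\ge0$.

Costs are present values, so discounting is included. Zero terminal cost is allowed.

A *continuation policy* $\pi$ consists of bounded Borel order quantities $q_t(d_1,\dots,d_{t-1})\ge0$ for $t\ge2$. All policies are deterministic. If $y_1=y$, the *cost vector* $C(y,\pi)\in\mathbb R^\Omega$ is

$$C(y,\pi)(\omega)=E\Big[c_1y+\sum_{t=2}^T\big(K_t\mathbb I\{q_t>0\}+c_tq_t\big)+\sum_{t=1}^TL_t(y_t-d_t)+V_{T+1}(x_{T+1},\omega)\ \Big|\ \omega\Big].$$

Vectors are compared coordinatewise, scalars are identified with constant vectors, and $\|\cdot\|$ is the maximum norm.

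A *criterion* is a continuous nondecreasing function $\rho:\mathbb R^\Omega\to\mathbb R$. It is *cash-additive* if $\rho(X+m)=\rho(X)+m$ for all real $m$. Given the initial inventory $x$, the problem is

$$\min_{y\ge x,\ \pi}\ \rho\big(C(y,\pi)+K_1\mathbb I\{y>x\}\big).\tag{1}$$

The initial stock is charged at the price $c_1$. For a cash-additive criterion this only adds a constant. The main example is the worst-case expectation $\rho_{\mathcal Q}(X)=\sup_{Q\in\mathcal Q}E_QX$ over an arbitrary nonempty set $\mathcal Q$ of laws on $\Omega$.

Suppose that each node $v$ of each period $t\le T$ carries a convex, nondecreasing, cash-additive map $r_v:\mathbb R^{M_t}\to\mathbb R$. Start with the values $X(\omega)$ at the leaves and, moving backward, apply $r_v$ to the values at the children of $v$. Let $R(X)$ be the value reached at the root. We call such a criterion $R$ *nested*.

A set $\mathcal Q$ is *rectangular* if it consists of all laws obtained by choosing, freely at each node $v$, the distribution of the next bin from a nonempty compact set $\mathcal P_v$. Then $\rho_{\mathcal Q}$ is nested, with $r_v(\mathbf u)=\max_{P\in\mathcal P_v}P\cdot\mathbf u$. This is the criterion of KSS.

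Define

$$G(y)=\inf_\pi\rho(C(y,\pi)),\qquad H(y)=\inf_\pi\rho(C(y,\pi)+K_1).$$

The value of (1) is $\min\{G(x),\inf_{y>x}H(y)\}$. We say that *an $(s,S)$ rule is optimal in the first period* if there are $S\in\mathbb R$ and $s\in[-\infty,S]$ such that this value equals $H(S)$ for all $x<s$ and equals $G(x)$ for all $x\ge s$. The criterion has the **$(s,S)$ property** if this holds for all cost data.

The definition concerns the first period for a reason. Once $x$ is fixed, the demand history determines the inventory, so any deterministic policy can be written with levels that depend on the full history. A structural statement has content only if its levels serve all initial inventories, or if they use less than the full history.

Put $\bar y=B+T\bar d$. Capping the cumulative supply $y+q_2+\dots+q_t$ at $\max\{y,\bar y\}$ increases no cost on any path. For $y$ in a bounded set, we may therefore impose a common bound on the orders. The cost vectors are then bounded and uniformly Lipschitz in $y$. Consequently $G$ and $H$ are finite and continuous, $G\le H$, and both are nondecreasing on $[\bar y,\infty)$.

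## 3. Structure of Optimal Policies

We start with three lemmas. The first isolates the inequality that produces a threshold.

**Lemma 3.1.** *Let $G\le H$ be continuous real functions, with $H$ nondecreasing on $[\bar y,\infty)$. Suppose that*

$$G(x)\le\max\{G(x'),H(x'')\}\qquad\text{whenever }x'<x<x''.\tag{2}$$

*Then there are $S\le\bar y$ and $s\in[-\infty,S]$ such that $G(x)>H(S)=\min H$ for $x<s$, and $G(x)\le H(y)$ for $s\le x<y$. Every global minimizer of $H$ is at least $s$. If (2) is always strict, then $G(x)<H(y)$ for $s<x<y$.*

*Proof.* Let $O$ be the set of $x$ such that $G(x)>H(y)$ for some $y>x$. This set is open, lies in $(-\infty,\bar y)$, and contains no global minimizer of $H$. If it is empty, take $s=-\infty$ and $S=\bar y$.

Otherwise let $x\in O$, with witness $y$. By (2), every $x'\le x$ satisfies $H(x')\ge G(x')\ge G(x)>H(y)$. Hence $O=(-\infty,s)$ for some $s$, and a minimizer $S$ of $H$ on $[x,\bar y]$ is a global minimizer. For the last assertion, apply the strict form of (2) with $x'\in(s,x)$ and $x''=y$. □

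The second lemma is Scarf's recursion, with a quadratic term that we will use to break ties. Given maps $r_v$ as in Section 2 and $\varepsilon\ge0$, let

$$\begin{aligned}
U_{t,i}(y,v)&=\int\big[L_t(y-z)+V_{t+1}(y-z,vi)\big]\,\mu_{t,i}(dz),\\
f_t(y,v)&=c_ty+\varepsilon y^2+r_v\big(U_t(y,v)\big),\\
V_t(x,v)&=-c_tx+\min_{y\ge x}\{K_t\mathbb I\{y>x\}+f_t(y,v)\}.
\end{aligned}\tag{3}$$

**Lemma 3.2.** *Each $f_t(\cdot,v)$ is $K_t$-convex, and Lemma 3.1 applies to the pair $f_t(\cdot,v)$, $f_t(\cdot,v)+K_t$. If $\varepsilon>0$, then (2) is strict for this pair.*

*Proof.* Assume inductively that $V_{t+1}$ is continuous, $K_t$-convex, and nondecreasing on $[B+(T-t)\bar d,\infty)$. Then each $U_{t,i}$ is continuous and $K_t$-convex. For $x=(1-\lambda)x'+\lambda x''$ with $x'\le x''$, the three properties of $r_v$ give

$$r_v(U_t(x,v))\le(1-\lambda)\,r_v(U_t(x',v))+\lambda\,\big(r_v(U_t(x'',v))+K_t\big).$$

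Thus $f_t$ is continuous and $K_t$-convex, which implies (2). The term $\varepsilon y^2$ makes the inequality strict.

On $[B+(T-t+1)\bar d,\infty)$ the function $f_t(y,v)-c_ty$ is nondecreasing, and so it equals $V_t(y,v)$ there. Finally, $V_t$ is continuous, and the minimization in (3) preserves $K_t$-convexity (Scarf 1960). Since $K_t\le K_{t-1}$, the induction continues. □

We use (3) in two situations, both verified by the usual backward induction.

First, take the point model and $\varepsilon=0$. Then $\min_\pi R(C(y,\pi))=f_1(y)$, and the levels of Lemma 3.2 attain the minimum for every $y$. Indeed, costs incurred before a node $v$ are constant on $\Omega_v$ and pass through $r_v$, and decisions in different subtrees are independent.

Second, take either model and a law $Q$ of full support, and let $r_v$ be the expectation under $Q(\cdot\mid v)$. Then (3) is the ordinary dynamic program for the $Q$-expected cost with $\varepsilon\sum_ty_t^2$ added. A policy is optimal exactly when it almost surely chooses a minimizer in (3) in every period $t\ge2$. In particular,

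$$G_Q(y):=\min_\pi E_QC(y,\pi)$$

is $K_1$-convex. This last fact holds for every $Q$, by choosing arbitrary conditional distributions at null nodes.

The third lemma gives all our necessity results. It turns a failure of convexity in $\mathbb R^\Omega$ into an inventory problem.

**Lemma 3.3.** *Let $X^0,X^1,Z\in\mathbb R^\Omega$. Put $\Delta=X^1-X^0$, $X^\lambda=X^0+\lambda\Delta$ and $\bar\rho(X)=\min\{\rho(X),\rho(X+Z)\}$. Suppose that*

$$\bar\rho(X^\lambda)>\max\{\bar\rho(X^0),\bar\rho(X^1)\}\qquad\text{for some }\lambda\in(0,1),\tag{4}$$

*and that one of the following holds:*

*(i) $Z=0$;*

*(ii) the model is the point model, and for some node $v$ of a period $t\in\{2,\dots,T\}$, the vector $Z$ vanishes outside $\Omega_v$ and $\Delta$ equals $\min_\omega\Delta(\omega)$ throughout $\Omega_v$.*

*Then there are cost data with $K_1=\dots=K_T$ for which no $(s,S)$ rule is optimal in the first period.*

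*Proof.* See Appendix A. □

By case (i), the $(s,S)$ property implies quasi-convexity in both models.

### 3.1 Atomless Bins

A continuation policy is a *$J$-labeled $(s,S)$ policy* if there are a Borel label $j=j(d_1)\in\{1,\dots,J\}$ and numbers $s_t(v)\le S_t^j(v)$ with the following property. At node $v$ of period $t\ge2$, the policy orders up to $S_t^j(v)$ when $x_t<s_t(v)$, and otherwise does not order. The reorder points do not depend on the label. Such a policy uses finitely many levels, although inventory varies continuously.

We need the following theorem of Dvoretzky et al. (1951). Let $\mu$ be an atomless probability measure, let $\gamma_1,\dots,\gamma_n$ be integrable, and let $\alpha_1,\dots,\alpha_J\ge0$ sum to one. Then there is a measurable partition $E_1,\dots,E_J$ such that

$$\int_{E_j}\gamma_k\,d\mu=\alpha_j\int\gamma_k\,d\mu\qquad\text{for all }j,k.\tag{5}$$

**Proposition 3.1.** *Consider the atomless model. Let $y\in\mathbb R$ and $X\in\mathbb R^\Omega$ satisfy*

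$$E_QX\ge G_Q(y)\qquad\text{for every law }Q\text{ of full support}.\tag{6}$$

*Then some $|\Omega|$-labeled $(s,S)$ policy $\pi$ satisfies $C(y,\pi)\le X$.*

*Proof.* Let $I=[\underline z,\bar z]=[y-T\bar d,\max\{y,\bar y\}]$. Let $\Sigma$ be the compact set of arrays $\sigma=(s_t(v),S_t(v))_{t\ge2,\,v}$ with $\underline z\le s_t(v)\le S_t(v)\le\bar z$. Each array defines a policy under which all inventory levels stay in $I$. A reorder point at or below $\underline z$ is never triggered. Hence every policy produced by Lemma 3.2 is represented in $\Sigma$.

Write $C(\sigma)=C(y,\sigma)$, and let $C_\varepsilon(\sigma)$ be the cost vector with $\varepsilon\sum_ty_t^2$ added. Then

$$C\le C_\varepsilon\le C+\varepsilon\Lambda,\qquad\Lambda=T\max_{z\in I}z^2.$$

Both maps are continuous on $\Sigma$. To see this, fix $\sigma$ and $\omega$. The demand $d_{t-1}$ is atomless and independent of $y_{t-1}$, so $x_t\ne s_t(v)$ almost surely. On almost every demand path, arrays close enough to $\sigma$ therefore order in the same periods as $\sigma$. Dominated convergence gives continuity.

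*Step 1: an approximate mixture.* Fix $\varepsilon>0$. Let $Y$ minimize

$$\sum_\omega e^{(Y(\omega)-X(\omega))/\varepsilon}$$

over the compact convex hull of $C_\varepsilon(\Sigma)$. Let $Q(\omega)$ be proportional to the summands at the minimum. Then $Q$ has full support, and the first-order condition says that $Y$ minimizes $E_Q$ over this hull. By (6),

$$E_QY\le G_Q(y)+\varepsilon\Lambda\le E_QX+\varepsilon\Lambda.$$

It follows that

$$\begin{aligned}
\max_\omega\,(Y-X)(\omega)&\le\varepsilon\log\sum_\omega e^{(Y-X)(\omega)/\varepsilon}\\
&=E_Q(Y-X)-\varepsilon\sum_\omega Q(\omega)\log Q(\omega)\ \le\ \varepsilon(\Lambda+\log|\Omega|).
\end{aligned}\tag{7}$$

Every point with positive weight in a convex representation of $Y$ also minimizes $E_Q$. These points lie in a hyperplane. By Carathéodory's theorem,

$$Y=\sum_{j=1}^{|\Omega|}\alpha_jC_\varepsilon(\sigma^j),$$

where the $\alpha_j$ are convex weights and each $\sigma^j$ is optimal in the dynamic program (3) for $Q$ and $\varepsilon$.

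*Step 2: common reorder points.* Let $s_t^*(v)$ be the reorder point of this dynamic program, raised to $\underline z$ if it is smaller. We use the strict part of Lemma 3.1 and the fact that $x_t$ has no atoms. They show that each $\sigma^j$ almost surely orders exactly when $x_t<s_t^*(v)$. Since $Q$ has full support, this holds conditionally on every $\omega$.

If $\sigma^j$ orders at $v$ with positive probability, then $S_t^j(v)$ is a global minimizer of $f_t(\cdot,v)$, and so $S_t^j(v)\ge s_t^*(v)$. We may therefore replace every pair in $\sigma^j$ by

$$\big(s_t^*(v),\ \max\{S_t^j(v),s_t^*(v)\}\big)$$

without changing its cost vectors. The arrays now share their reorder points.

Let $\varepsilon\to0$ along a sequence on which the weights and the arrays converge. The limiting arrays share their reorder points. By (7) and continuity, they satisfy $\sum_j\alpha_jC(\sigma^j)\le X$.

*Step 3: removal of the mixture.* Let $\gamma_{j,\omega}(d_1)$ be the expected cost of $\sigma^j$ given $\omega$ and $d_1$. For each first-period bin $i$, apply (5) to $\mu_{1,i}$ and to all the functions $\gamma_{j,\omega}$ with $\omega_1=i$. Follow $\sigma^j$ when $d_1$ falls in the $j$th part of its bin. This is a labeled $(s,S)$ policy, and its cost vector is $\sum_j\alpha_jC(\sigma^j)$. □

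**Theorem 3.1.** *Consider the atomless model and any criterion $\rho$.*

*(a) For all cost data and every initial inventory, problem (1) has an optimal solution whose continuation is an $|\Omega|$-labeled $(s,S)$ policy.*

*(b) The criterion has the $(s,S)$ property if and only if it is quasi-convex. In particular, $\rho_{\mathcal Q}$ has the property for every nonempty set $\mathcal Q$.*

*Proof.* (a) Fix $y$. Every vector $C(y,\pi)$ satisfies (6), which is a closed condition. Take a minimizing sequence of capped policies for $G(y)$ or $H(y)$, and apply Proposition 3.1 to a limit point of their cost vectors. This shows that labeled policies attain both infima.

The function $H$ attains its minimum on $[x,\infty)$. If that minimum is attained at $x$, then not ordering is optimal, because $G\le H$. Hence an optimal first decision exists.

(b) Necessity is Lemma 3.3(i). Suppose that $\rho$ is quasi-convex, and let $x=(1-\lambda)x'+\lambda x''$ with $x'<x<x''$. Choose $\pi'$ attaining $G(x')$ and $\pi''$ attaining $H(x'')$. Put

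$$X=(1-\lambda)\,C(x',\pi')+\lambda\,\big(C(x'',\pi'')+K_1\big).$$

Since each $G_Q$ is $K_1$-convex,

$$E_QX\ge(1-\lambda)G_Q(x')+\lambda\,(G_Q(x'')+K_1)\ge G_Q(x).$$

Proposition 3.1 and quasi-convexity give $G(x)\le\rho(X)\le\max\{G(x'),H(x'')\}$. Lemma 3.1 completes the proof. □

For quasi-convex $\rho$, one continuation policy serves all initial inventories below $s$. For $x\ge s$, the later levels may depend on $x$.

### 3.2 Point Bins

With point bins the argument above is unavailable, and the $(s,S)$ property forces a recursion.

**Proposition 3.2.** *Consider the point model, and let $\rho$ have the $(s,S)$ property. If $A=\{X:\rho(X)\le\kappa\}$ is neither empty nor all of $\mathbb R^\Omega$, then $A=\{X:R(X)\le0\}$ for some nested $R$.*

*Proof.* The set $A$ is closed and downward closed. It is convex by Lemma 3.3(i). Fix a node $v$ of a period $t\in\{2,\dots,T\}$. Write vectors as $(\xi,Z)$, where $Z$ collects the coordinates in $\Omega_v$. We claim that there is a convex, nondecreasing, cash-additive $R_v:\mathbb R^{\Omega_v}\to\mathbb R$ such that

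$$(\xi,Z)\in A\iff(\xi,R_v(Z))\in A\qquad\text{for all }\xi,Z.\tag{8}$$

Define $\phi_Z(\xi)=\sup\{m\in\mathbb R:(\xi,Z+m)\in A\}$. Then $(\xi,Z+m)\in A$ exactly when $m\le\phi_Z(\xi)$. Moreover,

$$\phi_0-\max Z\le\phi_Z\le\phi_0-\min Z,\qquad\phi_{Z+m}=\phi_Z-m.$$

If $\phi_0$ takes the value $+\infty$, the indicator of $\Omega_v$ is a recession direction of $A$. Membership in $A$ then does not depend on $Z$, and $R_v(Z)=\max Z$ satisfies (8).

Otherwise, all the $\phi_Z$ are finite on one nonempty, convex, downward closed set $\mathcal D$, and equal $-\infty$ outside it. They are concave, nonincreasing and upper semicontinuous. We show that $\phi_Z-\phi_0$ is constant on $\mathcal D$. Any two points of $\mathcal D$ have a common lower bound in $\mathcal D$. It is thus enough to consider a segment $\xi(\tau)$, $0\le\tau\le1$, in $\mathcal D$ with $\xi(0)\le\xi(1)$.

Along this segment both functions are concave and continuous, hence absolutely continuous. Suppose their difference is not constant. Then at some interior point $\tau_0$ both are differentiable and their derivatives differ. Add a constant to $Z$ so that their values agree at $\tau_0$. The nonincreasing function

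$$m(\tau)=\max\{\phi_0(\xi(\tau)),\phi_Z(\xi(\tau))\}$$

then has a larger right derivative than left derivative at $\tau_0$. For small $\eta>0$,

$$\tfrac12\,m(\tau_0-\eta)+\tfrac12\,m(\tau_0+\eta)>m(\tau_0).$$

Extend $Z$ by zero outside $\Omega_v$, and put

$$X^0=\big(\xi(\tau_0-\eta),\,m(\tau_0-\eta)\big),\qquad X^1=\big(\xi(\tau_0+\eta),\,m(\tau_0+\eta)\big).$$

Then $\max\{\bar\rho(X^0),\bar\rho(X^1)\}\le\kappa<\bar\rho(X^{1/2})$. The vector $X^1-X^0$ is nonnegative outside $\Omega_v$ and is a nonpositive constant on $\Omega_v$. By Lemma 3.3(ii), this contradicts the $(s,S)$ property.

Hence $R_v(Z)=\phi_0(\xi)-\phi_Z(\xi)$ does not depend on $\xi\in\mathcal D$. It is nondecreasing and cash-additive, and it is convex because $A$ is convex. For $\xi\in\mathcal D$, both sides of (8) say that $R_v(Z)\le\phi_0(\xi)$. For $\xi\notin\mathcal D$, both sides fail. This proves the claim.

Now let $r_v(\mathbf u)$ be the value of $R_v$ at the vector equal to $u_i$ on $\Omega_{vi}$. Run the backward recursion from period $T$ to period $2$, each time overwriting the coordinates in $\Omega_v$ by the value computed at $v$. By (8), no step changes membership in $A$. The resulting vector is constant on each first-period bin. At the root, take

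$$r_\emptyset(\mathbf u)=\min\{m:(u_{\omega_1}-m)_{\omega\in\Omega}\in A\}.$$

This map is finite because $A$ is nonempty, proper and downward closed. It is convex, nondecreasing and cash-additive. The resulting nested criterion $R$ satisfies $A=\{R\le0\}$. □

**Theorem 3.2.** *Consider the point model.*

*(a) A criterion has the $(s,S)$ property if and only if each of its nonempty proper sublevel sets equals $\{R\le0\}$ for some nested $R$, which may depend on the level.*

*(b) A cash-additive criterion has the $(s,S)$ property if and only if it is nested. In that case, for all cost data, a single family of levels $s_t(v),S_t(v)$, $t=1,\dots,T$, is optimal for all initial inventories.*

*Proof.* (a) Necessity is Proposition 3.2. For sufficiency, let $x'<x<x''$ and $\kappa>\max\{G(x'),H(x'')\}$. The set $\{\rho\le\kappa\}$ is nonempty. If it is the whole space, then $G(x)\le\kappa$.

Otherwise write it as $\{R\le0\}$, and let $f_1$ be given by (3) for $R$ and $\varepsilon=0$. Then $f_1(x')\le0$ and $f_1(x'')+K_1\le0$. By $K_1$-convexity, $f_1(x)\le0$, so again $G(x)\le\kappa$. This proves (2), and Lemma 3.1 applies.

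(b) A cash-additive criterion is determined by its zero sublevel set, so necessity follows from (a). The converse and the last statement follow from Lemma 3.2 and the discussion after it. □

The last statement of (b), applied to rectangular sets, is the theorem of KSS. The next corollary shows that for point bins no other ambiguity sets are possible, up to closed convex hulls.

**Corollary 3.1.** *In the point model, $\rho_{\mathcal Q}$ has the $(s,S)$ property if and only if the closed convex hull of $\mathcal Q$ is rectangular.*

*Proof.* Passing to the closed convex hull does not change $\rho_{\mathcal Q}$, which gives sufficiency.

Conversely, let $\rho_{\mathcal Q}$ be nested with maps $r_v$. By positive homogeneity, it is also nested with maps $r_v(k\,\cdot)/k$ for every $k>0$. These maps are 1-Lipschitz, and by convexity they converge as $k\to\infty$. Hence $\rho_{\mathcal Q}$ is nested with the limit maps. Each limit is sublinear, nondecreasing and cash-additive, so it is the support function of a compact convex set $\mathcal P_v$ of probability vectors.

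The rectangular set generated by the $\mathcal P_v$ is compact and convex, because it is defined by the conic constraints $(Q(\Omega_{vi}))_i\in Q(\Omega_v)\mathcal P_v$. It has the same support function as $\mathcal Q$, so it equals the closed convex hull of $\mathcal Q$. □

**Corollary 3.2.** *Consider the point model with $T,M_1,M_2\ge2$. Let $Q$ have full support, and let $\psi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Then $\rho(X)=E_Q\psi(X)$ has the $(s,S)$ property if and only if $\psi$ is affine or $\psi(x)=ae^{\gamma x}+b$ with $a,\gamma>0$.*

*Proof.* In these two cases, $\rho$ is an increasing transform of the nested criterion $E_QX$ or $\gamma^{-1}\log E_Qe^{\gamma X}$.

Conversely, fix a node $v$ of period $2$, and let $e(Z)=\psi^{-1}(E_Q[\psi(Z)\mid\Omega_v])$. Fix $Z$ and put $\kappa=\rho(0,Z)$. For each $m$ near zero, there is a constant vector $\xi_m$ with $\rho(\xi_m,Z+m)=\kappa$. Applying (8) to $(\xi_m,Z+m')$ gives

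$$m'\le m\iff R_v(Z)+m'\le e(Z+m)\qquad\text{for all }m'.$$

Hence $e(Z+m)-m$ is constant near $m=0$. Since $Z$ was arbitrary, $e$ is cash-additive.

For each $m$, the continuous map $w\mapsto\psi(\psi^{-1}(w)+m)$ therefore commutes with a nondegenerate weighted average, and so it is affine. Thus $\psi(x+m)=\alpha(m)\psi(x)+\beta(m)$. The continuous strictly increasing solutions of this equation are the increasing affine functions and the functions $ae^{\gamma x}+b$ with $a\gamma>0$ (Aczél 1966).

If $\gamma<0$, then $\rho$ is strictly concave. Two distinct points on one level set then show that it is not quasi-convex. □

## 4. The Chi-Square Model with One Unknown Distribution

Suppose that all periods use the same $M$ bins, and that $N_i$ of $n\ge1$ historical observations fell in bin $i$. Let $\mathcal P$ be the set of positive probability vectors satisfying

$$\sum_i\frac{(N_i-nP_i)^2}{nP_i}\le\chi^2,$$

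where $\chi^2>0$. If one member of $\mathcal P$ generates all the bins independently, the criterion is

$$\rho(X)=\sup_{P\in\mathcal P}E_{P^{\otimes T}}X.\tag{9}$$

**Theorem 4.1.** *Let $T,M\ge2$.*

*(a) In the atomless model, the criterion (9) has the $(s,S)$ property. Suppose also that the terminal cost depends on $\omega$ only through its bin counts. Then, for each initial inventory, there is an optimal $J$-labeled continuation with $J=\binom{T+M-1}{M-1}$ whose levels depend on the node only through its bin counts.*

*(b) In the point model, the criterion (9) does not have the $(s,S)$ property.*

*Proof.* (a) The first statement is Theorem 3.1(b). For the second, let $\bar X$ be the average of $X$ over all permutations of the periods. Then $\rho(X)=\rho(\bar X)$, and the averaged vectors form a space of dimension $J$.

Repeat the proof of Proposition 3.1 with $X$, $C$ and $C_\varepsilon$ replaced by their averages, and with $\Sigma$ restricted to arrays that depend only on counts. The law $Q$ in Step 1 is now exchangeable, so averaging does not change $Q$-expectations. Moreover, $Q(\cdot\mid v)$, and hence $f_t(\cdot,v)$, depends only on the counts of $v$. Thus the restricted set $\Sigma$ still contains optimal policies for $Q$, both with and without the quadratic term, and the points $s_t^*(v)$ depend only on counts.

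Carathéodory's theorem now requires only $J$ arrays. We obtain a policy of the stated form with $\bar C(y,\pi)\le\bar X$. The proof of Theorem 3.1(a) then applies.

(b) Since $\chi^2>0$, the set $\mathcal P$ contains two distinct vectors $P,P'$. If the closed convex hull of the laws in (9) were rectangular, every $\mathcal P_v$ would contain both. The hull would then contain $P\otimes P'\otimes\dots\otimes P'$. This is impossible, because all its members are exchangeable. Corollary 3.1 completes the proof. □

Part (a) needs at most $\binom{t+M-2}{M-1}$ reorder points in period $t$, although the model has no rectangular Bellman equation.

### 4.1 First-Period Levels and Families of Densities

The first-period levels can be read from ordinary Bayesian value functions.

**Proposition 4.1.** *In the atomless model with criterion $\rho_{\mathcal Q}$,*

$$G(y)=\max\{G_Q(y):Q\in\overline{\operatorname{conv}}\,\mathcal Q\}.$$

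*In particular, $G$ is $K_1$-convex.*

*Proof.* Let $\mathcal C$ be the closed convex hull of the cost vectors of capped policies started from $y$. It is compact, and all its points satisfy (6). By Proposition 3.1, $G(y)=\min_{X\in\mathcal C}\rho_{\mathcal Q}(X)$. The minimax theorem for a bilinear function on compact convex sets gives the formula. A finite-valued supremum of $K_1$-convex functions is $K_1$-convex. □

For the first period, this lets us drop the assumption that the shape inside each bin is known.

**Corollary 4.1.** *Let $\mathcal F$ be a nonempty set of joint demand densities on $[0,\bar d]^T$ that is totally bounded in $L^1$. Let the terminal cost depend only on inventory, and let $G(y)$ be the infimum over continuation policies of the worst-case expected cost over $\mathcal F$. Then $G$ is $K_1$-convex, and an $(s,S)$ rule is optimal in the first period, with $H=G+K_1$.*

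*Proof.* Average each density over the cells of the $k$th dyadic product grid. The result is an atomless model with uniform bins and some ambiguity set. Its value function $G_k$ is $K_1$-convex by Proposition 4.1.

The averaging operators are $L^1$ contractions that converge strongly to the identity, so they converge uniformly on $\mathcal F$. For $y$ in a bounded set, the costs of capped policies are uniformly bounded. Hence $G_k\to G$ locally uniformly. The limit is continuous, $K_1$-convex and nondecreasing on $[\bar y,\infty)$, so Lemma 3.1 applies. □

Here we do not assert that the infimum over continuation policies is attained.

## 5. A Numerical Example

With point bins, failure already occurs with two periods, stationary costs and zero terminal cost. Let $c_t=0$, $h_t=2$, $b_t=1$ and $K_t=13$, and let demand take the values $0$ and $135$. The ambiguity set has two members.

- Under $Q'$, the demand path is $(0,135)$.
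- Under $Q''$, it is $(0,0)$ with probability $0.1$ and $(135,0)$ with probability $0.9$.

Let $y\ge0$, and let $z\ge y$ be the second-period level after a first demand of zero. Write $w'$ and $w''$ for the two expected costs, excluding the first fixed cost.

If $z=y$, then $w'\ge135+y$. If $z>y$, then $w'\ge13+2y$, which is at least $123$ for $y\ge55$. If $z>y$ and $y\le55$, then

$$w'\ge148+2y-z,\qquad w''\ge0.1\,(2y+13+2z)+0.9\,(148-y),$$

so that

$$\max\{w',w''\}\ge\frac{w'+5w''}{6}\ge136.75-\frac y4.$$

These bounds give $G\ge123$ on $[0,\infty)$ and $G(2)\ge136.25$.

For upper bounds, let the policy clear the backlog after a first demand of $135$. The choice $y=55$, $z=135$ gives $w'=w''=123$. The choice $y=z=0$ gives $w'=135$ and $w''=133.2$. Therefore

$$G(0)\le135<136=\min_{y\ge0}H(y)=H(55)<136.25\le G(2).$$

The manager must not order with no stock, but must order with two units in stock. By Theorem 3.1, spreading each demand value uniformly over an arbitrarily short interval restores the $(s,S)$ form.

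## 6. Conclusions and Extensions

For point bins, the $(s,S)$ property characterizes rectangularity up to closed convex hulls. For atomless bins it holds for every ambiguity set, and the exact condition on a general criterion is quasi-convexity.

The atomless result also applies to a manager who re-solves the problem each period, using any quasi-convex criterion chosen from the demand history. Each implemented decision is then a first-period decision. She can therefore follow a state-dependent $(s,S)$ policy without labels. When a policy is chosen once for the whole horizon, labels cannot always be removed (Remark A.1).

The results are structural, and we give no polynomial-time method for computing the levels. We also leave open the case of bins whose distributions have atoms without being point masses.

## A. Appendix: Construction of the Counterexamples

**Proof of Lemma 3.3.** The function $m\mapsto\bar\rho(X^1+m)$ is continuous, and it is at least $\bar\rho(X^\lambda)$ for large $m$. Adding a nonnegative constant to $X^1$ does not decrease $X^\lambda$ and preserves (i) and (ii). We may therefore assume that

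$$\bar\rho(X^0)<\bar\rho(X^1)<\bar\rho(X^\lambda).$$

Replacing $(X^0,X^1,Z)$ by $(X^0+Z,X^1+Z,-Z)$ if necessary, we may also assume that $\bar\rho(X^1)=\rho(X^1)$. In case (i), set $\Omega_v=\emptyset$ and ignore all references to period $t$.

We first treat all demands as zero, while the bins are still observed. The demands are restored at the end.

*The cost data.* Let $\delta=\min_\omega\Delta(\omega)$. Fix $K>\max\{\|\Delta\|,2\|Z\|\}$, and let $0<\varepsilon\le\min\{1/4,1-\lambda\}$. Define

$$g_\omega(u)=\begin{cases}Ku^++K\min\{1,u^-\},&\omega\notin\Omega_v,\\[3pt]Ku^-+\tfrac12(K+Z(\omega))\,u^++K\min\{1,(2-u)^+\}-K,&\omega\in\Omega_v.\end{cases}\tag{10}$$

A nonincreasing function with values in $[0,K]$ is $K$-convex. Each $g_\omega$ is such a function plus a convex function, so it is $K$-convex. We have $g_\omega(0)=0$ for all $\omega$, and $g_\omega(2)=Z(\omega)$ on $\Omega_v$.

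Put $g^*_\omega(u)=g_\omega(u)-Z(\omega)\mathbb I\{u>1\}$. Checking the linear pieces gives

$$g^*_\omega(u)\ge\tfrac K4(u-2)^+\ \text{ for all }u,\qquad g^*_\omega(u)\ge K\ \text{ for }u\le-1.\tag{11}$$

Let all fixed costs equal $K$, let all holding and backorder rates be zero, and set

$$V_{T+1}(z,\omega)=X^0(\omega)+(\Delta(\omega)-\delta-|\delta|)\,z-K+g_\omega\Big(\frac{z-1}\varepsilon\Big).$$

This function is Lipschitz and $K$-convex. For large $z$ its slope is at least $K/(4\varepsilon)-|\delta|\ge0$, so it is an admissible terminal cost.

Take $c_1=\delta+|\delta|$ and $c_t=|\delta|$. In every other period, let the unit price be a common Lipschitz constant of the functions $V_{T+1}(\cdot,\omega)$. Deleting the orders of those periods increases no cost on any path, so we ignore them.

Let $q=q(\omega)$ be the order in period $t$, with $q=0$ in case (i). Put $u=(y+q-1)/\varepsilon$ and $X^y=X^0+y\Delta$. Coordinatewise,

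$$C(y,\pi)=X^y+q\,(\Delta-\delta)+K\mathbb I\{q>0\}-K+g(u).\tag{12}$$

In case (ii), $u$ is constant on $\Omega_v$, because only one demand history leads to $v$. In both cases there is thus a number $\zeta\in\{0,1\}$, depending on $y$ and $\pi$, such that

$$C(y,\pi)\ge X^y+\zeta Z+K\mathbb I\{q>0\}-K+g^*(u).\tag{13}$$

*Upper bounds.* Take $y=0$ and order only at $v$, with $q=1$ or $q=1+2\varepsilon$. By (12), the cost vector is $X^0$ or $X^0+Z$, respectively. Next take $y=1$ and place no later order. Then $C+K=X^1$. Hence

$$G(0)\le\bar\rho(X^0),\qquad H(1)\le\bar\rho(X^1).$$

*Lower bounds.* If $0\le y\le1-\varepsilon$, then on each path either $q>0$ or $u\le-1$. By (11) and (13), $C\ge X^y+\zeta Z$. In particular,

$$G(\lambda)\ge\bar\rho(X^\lambda).$$

We claim that $C+K\ge X^1+\zeta Z-2\varepsilon K$ for every $y\ge0$. There are three ranges.

- For $y\le1-\varepsilon$, use $C\ge X^y+\zeta Z$ and $X^y+K\ge X^1$.
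- For $1-\varepsilon\le y\le1+2\varepsilon$, use (13) and $X^y\ge X^1-2\varepsilon K$.
- For $y\ge1+2\varepsilon$, use (13) with $X^y\ge X^1-K(y-1)$ and $g^*(u)\ge K(y-1-2\varepsilon)$.

Thus $H(y)\ge\bar\rho(X^1-2\varepsilon K)$ for all $y\ge0$. For sufficiently small $\varepsilon$, we obtain

$$G(0)<\inf_{y\ge0}H(y)\le H(1)<G(\lambda).\tag{14}$$

An optimal $(s,S)$ rule would have to order at $\lambda$. It would then also order at $0$, which (14) shows is strictly suboptimal.

*Restoring the demands.* Let $\nu$ be large. Divide the unit prices by $\nu$, replace the terminal cost by $V_{T+1}(z/\nu,\omega)$, and multiply inventories and orders by $\nu$. With the true demands, each cost differs from its zero-demand counterpart by $O(1/\nu)$, uniformly over policies and paths. The vector bounds above therefore hold up to this error. Since $\rho$ is continuous, (14) holds with $0,\nu\lambda,\nu$ in place of $0,\lambda,1$. □

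Small positive holding and backorder rates may be added, since they preserve the lower bounds and change the upper bounds only slightly. For cash-additive criteria, the terminal cost can also be eliminated.

**Proposition A.1.** *Under the hypotheses of Lemma 3.3, let $\rho$ be cash-additive. Then the conclusion also holds with zero terminal cost, after the horizon is extended by finitely many periods whose demands are nonnegative and determined by $\omega$.*

*Proof.* Before rescaling, the terminal cost above has the form

$$V_{T+1}(z,\omega)=F_\omega(z)+\min\{K,\tfrac K\varepsilon(e_\omega-z)^+\}.$$

Here $F_\omega$ is convex and piecewise linear, $e_\omega=1+2\varepsilon$ on $\Omega_v$, and $e_\omega=1$ elsewhere. The proof of (14) uses only lower bounds on $[0,\infty)$ and exact values on $[0,e_\omega]$. By cash-additivity, it suffices to produce a Lipschitz continuation cost $\tilde V$ and a constant $\beta$ such that $\tilde V\ge V_{T+1}+\beta$ on $[0,\infty)$, with equality on $[0,e_\omega]$. The prices in the ignored periods are then set to a Lipschitz constant of $\tilde V$.

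Choose $\ell>0$ so that all slopes of all the functions $F_\omega(z)+\ell z$ are positive. List these slopes as $a_1<\dots<a_k$, and put $a_0=0$. Let $e_j(\omega)$ be the first point of $[0,e_\omega]$ at which the right slope is at least $a_j$, or $e_\omega$ if there is none. Then

$$\sum_{j=1}^k(a_j-a_{j-1})(z-e_j(\omega))^+\ge F_\omega(z)+\ell z-F_\omega(0)\qquad(z\ge0),$$

with equality on $[0,e_\omega]$. Note that $e_1(\omega)=0$. Moving it to the left adds an arbitrary nonnegative constant to the sum on $[0,\infty)$.

Append $k+1$ periods, each with fixed cost $K$.

- Appended period $j\le k$ has holding rate $a_j-a_{j-1}$, no backorder cost, unit price $\ell+K/\varepsilon$, and cumulative appended demand $e_j(\omega)$.
- The last period has no holding cost, backorder rate $\ell+K/\varepsilon$, unit price $\ell$, and cumulative appended demand $e_\omega$.

Orders in the first $k$ appended periods never help. The optimal cost of the appended periods is therefore

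$$\tilde V(z,\omega)=\sum_j(a_j-a_{j-1})(z-e_j(\omega))^++\ell\,(e_\omega-z)^++\min\{K,\tfrac K\varepsilon(e_\omega-z)^+\}.$$

Choose the points $e_1(\omega)\le0$ so that $\ell e_\omega-F_\omega(0)-a_1e_1(\omega)$ equals a common constant $\beta$. Then $\tilde V$ is as required.

The cumulative demands are nondecreasing. Adding one large constant to all of them, and to the initial inventory, makes every demand nonnegative and changes all costs by the same constant. Rescaling as before completes the proof. □

**Remark A.1.** Labels can be necessary in Theorem 3.1(a). Take $T=2$, $M_1=1$, $M_2=2$ and $\rho(X)=\max_\omega X(\omega)$. Let $Z=(1,-1)$ and $K_1=K_2=K=2$. Use the terminal cost $g_\omega(z)-Z(\omega)/2$, where $g_\omega$ is given by the second line of (10). Set $c_2=h_t=b_t=0$, make $c_1$ prohibitive, start at $x=-3$, and rescale so that the demands are negligible.

We omit the constant $c_1x$ and the arbitrarily small rescaling error. Ordering in period 2 up to any one level costs at least $K-Z/2$ or at least $K+Z/2$. Not ordering costs more than both vectors. A policy with one label therefore has value at least $K+1/2$. Two equally likely labels, with order-up-to levels $0$ and $2$, give the value $K$.
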